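# The many-class limit of the catapult phase: a cascade to the edge of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The catapult mechanism was derived for networks with one output, and tested on classifiers with ten or a hundred. We ask how it depends on the number of classes $k$. We answer this for wide one-hidden-layer networks with a bounded analytic activation, at a fixed learning rate $\eta$ in an interval above the critical one. An explicit Gaussian integral $\rho$ decides the outcome. If $\rho<0$ there is a single catapult. If $\rho>0$ there is one catapult per class, each geometrically weaker and slower than the last. The final curvature is then exponentially close in $k$ to $2/\eta$, and the training time is at least exponential in $k$. Once $k$ exceeds a multiple of the logarithm of the width $n$, training ends within $n^{-\gamma'}$ of the edge of stability for some $\gamma'>0$. Large loss spikes then still occur after polynomially many steps. With a frozen readout, $\rho=1/3$ for every activation and dataset that we consider.

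## 1 Introduction

Lewkowycz et al. (2020) found that a wide network can be trained above the critical learning rate $2/\lambda_0$, where $\lambda_0$ is the top eigenvalue of the initial Neural Tangent Kernel (NTK). The loss grows to the order of the width $n$, the curvature drops below $2/\eta$, and training converges. In their solvable model this *catapult* takes $O(\log n)$ steps.

That model has a scalar output, while their classification experiments have $k=10$ or $k=100$ outputs. We show that the difference matters. It can change the number of catapults, their duration, and the curvature at which they end. We first review the relevant results.

### 1.1 A wide classifier has one unstable direction per class

At infinite width the NTK of a $k$-output network is $K\otimes I_k$, where $K$ is the single-output kernel (Jacot et al., 2018). So $k$ directions become unstable at the same learning rate. The error is a single vector and grows along only one of them, breaking the rotational symmetry of class space. The question is what happens to the other $k-1$.

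### 1.2 Existing results do not resolve this instability

Catapults have been established for scalar quadratic and homogeneous models (Zhu et al., 2022; Meltzer et al., 2023), and for stochastic training of shallow models (Gess and Heydecker, 2026). Zhu et al. (2023) observed that spikes lie in the top eigenspace of the kernel, also with several outputs. They produced repeated catapults by raising the learning rate or using minibatches.

Related work studies the edge of stability, where the curvature stays near $2/\eta$ (Cohen et al., 2021). Damian et al. (2023) showed that an oscillation drives the weights down the gradient of the curvature, and we use this idea. The normal forms of MacDonald et al. (2025), MacDonald and Vidal (2026) and Gan (2026) have a single critical direction. Several critical directions appear in the central flow of Cohen et al. (2025) and in its perturbative derivation by Berthier (2026). These works do not count the catapults of a wide classifier or determine its final kernel.

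### 1.3 Our contribution: three regimes

Write $\eta\lambda_0=2+\epsilon$. The excess $\epsilon$ is small but fixed, and does not shrink with $k$ or $n$. We prove that the loss converges to zero, and that there are three regimes.

**Single catapult: $\rho<0$.** The first catapult stabilizes all classes.

**Complete cascade: $\rho>0$ and $k\le\gamma\log n$.** There are exactly $k$ catapults. Each multiplies the excess of the remaining classes by $\rho+O(\epsilon)$. The top $k$ eigenvalues of the final kernel form a geometric ladder below $2/\eta$.

**Cascade to the edge: $\rho>0$ and $k>\gamma\log n$.** There are at least $\lfloor\gamma\log n\rfloor$ catapults, lasting at least a power of $n$ steps in total. The final curvature equals $2/\eta$ up to a negative power of $n$.

## 2 Theoretical results

Fix inputs $x_1,\dots,x_m\in\mathbb R^d$, with labels $y_\alpha\in\mathbb R^k$. The network and loss are
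$$f(x)=n^{-1/2}\sum_{i=1}^n v_i\,\sigma(u_i\cdot x),\qquad L=\frac1{2m}\sum_{\alpha=1}^m|f(x_\alpha)-y_\alpha|^2 .$$
The weights $u_i\in\mathbb R^d$ and $v_i\in\mathbb R^k$ start as independent standard Gaussians. We run full-batch gradient descent with rate $\eta$ on the $u_i$ and rate $\kappa\eta$ on the $v_i$, where $\kappa\ge0$. Ordinary gradient descent is $\kappa=1$, and a frozen readout is $\kappa=0$.

### 2.1 Warmup: a linear model

This subsection is heuristic and is not used in the proofs. Take a linear activation and one sample $x=1$, $y=0$. Let $u\in\mathbb R^n$ be the hidden weights and $v^c\in\mathbb R^n$ the readout of class $c$. The curvature of that class is
$$\lambda^c=\big(|v^c|^2+\kappa|u|^2\big)/n .$$
Its first term is private to the class and its second is shared.

Suppose only class 1 has a nonzero output $f$, and put $g=\eta f/\sqrt n$. Then
$$g_{t+1}=(1-\eta\lambda^1_t+\kappa g_t^2)g_t,\qquad \eta\lambda^1_{t+1}=\eta\lambda^1_t+\kappa g_t^2(\eta\lambda^1_t-4).$$
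Near the threshold, $(\eta\lambda^1-2)^2+2\kappa g^2$ is conserved to leading order. The catapult therefore takes $\eta\lambda^1$ from $2+\epsilon$ to about $2-\epsilon$.

The private and shared terms fall in the ratio $1:\kappa$. The other classes feel only the shared part, so they keep the excess
$$\epsilon-\frac{2\kappa}{1+\kappa}\epsilon=\rho\epsilon,\qquad \rho=\frac{1-\kappa}{1+\kappa}.$$
If $\rho>0$ they are still unstable, and the process repeats. The model of Lewkowycz et al. has $\kappa=1$, so it lies exactly on the boundary $\rho=0$.

### 2.2 Full model

Let $\phi(u)=m^{-1/2}(\sigma(u\cdot x_\alpha))_\alpha\in\mathbb R^m$. Let $r\in\mathbb R^{m\times k}$ have rows $(f(x_\alpha)-y_\alpha)/\sqrt{nm}$, so that $L=n|r|^2/2$ in the Frobenius norm. Each neuron $\theta=(u,v)$ moves by
$$\theta_{t+1}=\theta_t-\eta X_{r_t}(\theta_t),\qquad X_p(u,v)=\big(D\phi(u)^Tpv,\ \kappa\,p^T\phi(u)\big).\tag{1}$$
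Writing $\langle\cdot\rangle$ for the average over neurons, the NTK is the operator on $\mathbb R^{m\times k}$ given by
$$p\cdot\Theta q=\big\langle (D\phi^Tpv)\cdot(D\phi^Tqv)+\kappa\,(p^T\phi)\cdot(q^T\phi)\big\rangle .$$
Its mean at initialization is $K\otimes I_k$, where $K=\mathbb E[D\phi\,D\phi^T+\kappa\,\phi\phi^T]$.

We assume that $\sigma$ is real analytic, and that it and each of its derivatives are bounded. Examples are tanh, erf and the logistic function. We also assume that $K$ is positive definite, with a simple top eigenvalue $\lambda_0$ and unit eigenvector $e$. Define
$$H=e\cdot\phi,\qquad G=\nabla^2H\,\nabla H,$$
$$A=2\,\mathbb E|G|^2+\kappa\,\mathbb E|\nabla H|^4,\qquad B=\mathbb E|G+\kappa H\nabla H|^2,$$
$$\rho=\frac{A-B}{A+B},\qquad b=\frac{8(A+B)}{\lambda_0^3}.\tag{2}$$
Here $A$ measures the private flattening and $B$ the shared flattening. Finally we assume $B>0$ and $\rho\ne0$. Then $A>0$ too, so $|\rho|<1$.

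The constants $\epsilon_*$, $C$ and those in $O(\cdot)$ depend only on $\sigma$, $\kappa$ and the inputs. In particular, they do not depend on $k$.

**Theorem 1.** *There is $\epsilon_*>0$ such that for each $\epsilon\in(0,\epsilon_*)$ there are $\gamma,\gamma'>0$ with the following property. Let $\eta\lambda_0=2+\epsilon$, let $k=k(n)\le n^{1/100}$, and let $|y_\alpha|\le n^{1/4}$. Put $N=1$ if $\rho<0$, and $N=\min(k,\lfloor\gamma\log n\rfloor)$ if $\rho>0$. The following holds with probability tending to one as $n\to\infty$.*

*The loss tends to zero and the kernel converges. There are numbers $\epsilon_0=\epsilon,\dots,\epsilon_{N-1}$ with*
$$\epsilon_{j+1}=(\rho+O(\epsilon))\,\epsilon_j,$$
*and times $0=s_0<t_0<s_1<\dots<t_{N-1}<s_N$, such that*
$$L_t=\frac{n\epsilon_j^2}{2b}\Big[\operatorname{sech}^2\big(\epsilon_j(t-t_j)\big)+O(\epsilon)\Big]\quad(s_j\le t\le s_{j+1}),\qquad t_j-s_j\ge\frac{\log n}{C\epsilon_j}.\tag{3}$$
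*Let $\lambda^{(1)}\ge\lambda^{(2)}\ge\cdots$ be the eigenvalues of the final kernel.*

*(a) If $\rho<0$, the loss is non-increasing after $s_1$. Moreover $\eta\lambda^{(i)}=2-|\rho|\epsilon+O(\epsilon^2)$ for $i<k$, and $\eta\lambda^{(k)}=2-\epsilon+O(\epsilon^2)$.*

*(b) If $\rho>0$ and $k\le\gamma\log n$, the loss is non-increasing after $s_k$, and*
$$\eta\lambda^{(i)}=2-\big(1+\rho-\rho^i+O(\epsilon)\big)\,\epsilon_{k-i}\qquad(1\le i\le k).$$

*(c) If $\rho>0$ and $k>\gamma\log n$, then $|\eta\lambda^{(i)}-2|\le n^{-\gamma'}$ for $1\le i\le k-N$. Moreover $t_{N-1}\ge n^{\gamma'}$ and $L_{t_{N-1}}\ge n^{4/5}$.*

The proof is in Supplement A. We summarize it here.

After subtracting an oscillating term from $\eta\Theta_t$, we obtain an operator $M_t$ with
$$r_{t+1}\approx(I-M_t)r_t,\qquad M_{t+1}\approx M_t-F(r_t),$$
where $F$ is an explicit quadratic map. These equations give convergence and describe one catapult.

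They cannot describe the whole cascade. Their error during the first catapult is of order $\epsilon^2$, which exceeds $\epsilon_j$ after only $O(\log(1/\epsilon))$ stages. We show that the errors respect the rotational symmetry of the classes not yet used, up to a negative power of $n$. They therefore shift the remaining eigenvalues together, and the analysis can be restarted at each stage. The main estimate is that the alternating updates do not amplify perturbations of a neuron, however many catapults occur.

## 3 Properties of the cascade ratio

For tanh, the assumptions on $K$ hold when the inputs are pairwise non-parallel with positive inner products. The top eigenvalue is simple by Perron–Frobenius. For definiteness, suppose $\sum_\alpha p_\alpha x_\alpha\operatorname{sech}^2(u\cdot x_\alpha)\equiv0$. Sending $u$ to infinity generically within $x_\alpha^\perp$ gives $p_\alpha=0$.

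**Proposition 2.** *Under the assumptions on $\sigma$ and $K$, we have $B>0$ in each case below.*

1. *If $\kappa=0$, then $\rho=1/3$.*
2. *For tanh and a single nonzero input, $\rho>0$ at $\kappa=1$, and $\rho<0$ for large $\kappa$.*
3. *For tanh, $\kappa=1$ and nonzero, pairwise non-parallel inputs $\xi x_\alpha$, we have $\rho\to1/3$ as $\xi\to\infty$. If the Gram matrix has a simple top eigenvalue, then $\rho>0$ also for all small $\xi>0$.*

*Proof.* (1) Here $A=2B$. If $B=0$, then $|\nabla H|$ is constant. Since $H$ is bounded this constant is zero, contradicting $\lambda_0=\mathbb E|\nabla H|^2>0$.

For $\kappa=1$ we will use
$$\Phi(H):=A-B=\mathbb E|G|^2-2\,\mathbb E[H\nabla H\cdot G]+\mathbb E|\nabla H|^4-\mathbb E[H^2|\nabla H|^2].$$

(2) Now $H(s)=\tanh(|x|s)$ depends on one Gaussian variable, and $B>0$ because $H''+\kappa H\not\equiv0$. The first term of $\Phi$ is positive. The second is nonnegative since $HH''\le0$.

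The Brascamp–Lieb (1976) inequality states that $\operatorname{Var}h\le\mathbb E\,h'^2$ under any probability density $e^{-V}$ with $V''\ge1$. As $H'$ is log-concave, this applies to the even density proportional to $H'^2e^{-s^2/2}$. Taking $h=H$ gives $\mathbb E[H^2H'^2]\le\mathbb EH'^4$, so $\Phi>0$. For large $\kappa$, $A$ grows like $\kappa$ and $B$ like $\kappa^2$.

(3) For large $\xi$, we have $\mathbb E|\nabla H|^4=O(\xi^3)$ and $\mathbb E|H\nabla H|^2=O(\xi)$. Choose $\alpha$ with $|e_\alpha|\ge m^{-1/2}$. The set where $\xi u\cdot x_\alpha\in[1,2]$ and all other $|u\cdot x_\beta|\ge1$ has measure of order $1/\xi$. On it, $|G|$ is of order $\xi^3$. Thus $\mathbb E|G|^2\ge\xi^5/C$ dominates both $A$ and $B$.

For small $\xi$,
$$H/\xi=\ell_\xi+\xi^2p+O(\xi^4),\qquad p(u)=-\tfrac13m^{-1/2}\sum_\alpha e_\alpha(u\cdot x_\alpha)^3 .$$
Here $\ell_\xi$ is linear and $e$ is the top Gram eigenvector. The expansion holds with two derivatives, in every Gaussian $L^q$ with $q<\infty$. We have $\ell_\xi\to w\cdot u$, where $w=m^{-1/2}\sum e_\alpha x_\alpha\neq0$. In particular $B>0$.

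The quartic functional $\Phi$ vanishes on linear functions. Choose the first coordinate along $w$. Gaussian integration by parts gives the derivative of $\Phi$ at $u_1$ in the direction $p$:
$$\mathbb E\big[-2u_1\partial_1^2p+4\partial_1p-2u_1p-2u_1^2\partial_1p\big]=-4\,\mathbb E\,\partial_1^3p .$$
This is a positive multiple of $\sum e_\alpha(x_\alpha\cdot w)^3$. The sum is positive because $x_\alpha\cdot w$ is a positive multiple of $e_\alpha$. ∎

## 4 Discussion

We have shown that, at a fixed learning rate, the number of classes can control both the duration and the end point of the catapult phase.

### 4.1 Each catapult is a reflection

By (S6) below, $(1-\rho)/2$ is the cosine of the angle between the curvature gradients of two orthogonal class directions. To leading order, a catapult reflects the weights across the stability boundary of one class direction. The others remain unstable exactly when this angle exceeds $60^\circ$. With a frozen readout the cosine is $\mathbb E[v_1^2v_2^2]/\mathbb E[v_1^4]=1/3$, for two coordinates $v_1,v_2$ of a readout vector. This is why the activation and the data drop out.

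### 4.2 The edge of stability without progressive sharpening

The edge of stability is usually reached from below, as the curvature rises during training. In Theorem 1(c) it is reached from above, whatever the labels. A single output overshoots the edge by about $\epsilon$. With many outputs, the unused classes remain unstable until almost no excess is left.

### 4.3 Open questions

The theorem does not cover ReLU, deep networks, the case $\rho=0$, or learning rates far above the threshold. We bound the waiting times only from below, and we report no experiments.

Our exponents are not optimal. Kernel fluctuations of order $n^{-1/2}$ suggest that, for polylogarithmic $k$, the cascade stops after about $\min\{k,\log n/(2\log(1/\rho))\}$ catapults. We have not proved this.

## References

- Ahn, Zhang, Sra (2022). Understanding the unstable convergence of gradient descent. ICML.
- Berthier (2026). The multiple timescales of gradient descent on the edge of stability. arXiv:2609.01034.
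- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. 22.
- Cohen, Kaur, Li, Kolter, Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. ICLR.
- Cohen, Damian, Talwalkar, Kolter, Lee (2025). Understanding optimization in deep learning with central flows. ICLR.
- Damian, Nichani, Lee (2023). Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR.
- Dyer, Gur-Ari (2020). Asymptotics of wide networks from Feynman diagrams. ICLR.
- Gan (2026). A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551.
- Gess, Heydecker (2026). Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079.
- Huang, Yau (2020). Dynamics of deep neural networks and neural tangent hierarchy. ICML.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel. NeurIPS.
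- Lewkowycz, Bahri, Dyer, Sohl-Dickstein, Gur-Ari (2020). The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.
- MacDonald, Min, Palma, Tarmoun, Xu, Vidal (2025). Convergence rates for gradient descent on the edge of stability in overparametrised least squares. arXiv:2510.17506.
- MacDonald, Vidal (2026). Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380.
- Meltzer, Chen, Liu (2023). Catapult dynamics and phase transitions in quadratic nets. arXiv:2301.07737.
- Zhu, Liu, Radhakrishnan, Belkin (2022). Quadratic models for understanding catapult dynamics of neural networks. arXiv:2205.11787.
- Zhu, Liu, Radhakrishnan, Belkin (2023). Catapults in SGD. arXiv:2306.04815.

# Supplementary materials

## A Theoretical details

Throughout, $\epsilon$ is sufficiently small, and $n$ is sufficiently large given $\epsilon$. We set $\nu=n^{-1/4}$. We drop the neuron index, so that subscripts $i$ and $t$ denote time.

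### A.1 A uniform law of large numbers

For $p,q\in\mathbb R^{m\times k}$ put
$$\psi_p(\theta)=\phi(u)^Tpv,\qquad D_p=X_p\cdot\nabla,\qquad \Xi_{pq}=D_p\psi_q .$$
Then $p\cdot r_t-\langle\psi_p\rangle_t$ is constant in time, and $p\cdot\Theta_tq=\langle\Xi_{pq}\rangle_t$.

A *monomial* of degree $j$ is a function $\omega(u)\prod_{l=1}^j(c_l\cdot v)$ with $|c_l|\le1$. Here $\omega$ is a product of the $\phi_\alpha$ and their partial derivatives. Only finitely many $\omega$ occur below. An *observable* is a combination of $O(1)$ monomials with $O(1)$ coefficients. For $|p|\le1$, the function $\psi_p$ is an observable that is odd in $v$. The operator $D_p$ raises the degree by at most one and reverses the parity in $v$.

One step of (1) moves $v$ by $O(|r|)$ and $u$ by $O(|rv|)$, and $|rv|\le\sum_\alpha|r_\alpha\cdot v|$. By Hölder's inequality, Taylor remainders of observables are therefore controlled by moments of one-dimensional projections $c\cdot v$. This is why our constants do not depend on $k$.

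Any sequence $g=(g_0,\dots,g_t)$ of matrices can replace $(r_0,\dots,r_t)$ in (1). For $\xi\in[0,1]$ we then write $\theta_t^\xi=\theta_t-\xi\eta X_{g_t}(\theta_t)$. Call $g$ *tame* if $\sum|g_i|\le\log^2n$, and this sum is at most $\exp(-n^{1/10})$ after deleting at most $n^{1/4}$ terms.

**Lemma 3.** *With probability tending to one,*
$$\big|\langle\Psi(\theta_t^\xi)\Psi'(\theta_t)\rangle-\mathbb E[\Psi(\theta_t^\xi)\Psi'(\theta_t)]\big|\le\nu$$
*for all tame $g$, all $\xi$, and all monomials $\Psi,\Psi'$ of total degree at most 8. The expectation is over a Gaussian $\theta_0$, with $g$ held fixed.*

*Proof.* Restrict to $|v_0|\le n^{1/150}$. With probability tending to one this removes no neuron. It changes the expectations by less than any power of $n$, since $|v_t-v_0|\le C\log^2n$.

The summands are now bounded by $Cn^{8/150}$. By Gronwall's inequality they are Lipschitz in $\xi$, in the $c_l$, and in $g$ for the $\ell^1$ norm, with constant $\exp(Cn^{1/150}\log^2n)$.

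We may therefore set the small terms of $g$ to zero and omit them. We may also round the remaining parameters to a net of mesh $\exp(-n^{1/10})$. The logarithm of its size is at most $Ckn^{1/4}n^{1/10}\le Cn^{0.36}$. By Hoeffding's inequality, a deviation of $\nu/2$ at one net point has probability at most $\exp(-n^{0.39})$. A union bound completes the proof. ∎

We work on this event from now on. In particular, $r_0=O(\nu)$ and $\Theta_0=K\otimes I+O(\nu)$ in operator norm.

### A.2 Reduced equations and convergence

**Lemma 4.** *Fix $C_0$, and suppose $|r_t|+\sum_{i<t}|r_i|^2\le C_0\epsilon$ for all $t\le t_*$. Put $z_t=\Theta_t^{-1}r_t$. For $t\le t_*$, with constants that may depend on $C_0$,*
$$\Delta_t:=z_{t+1}-z_t+\eta r_t=O(|r_t|^2).\tag{S1}$$
*There are symmetric operators $M_t=\eta\Theta_t+O(|r_t|)$, with $M_t=\eta K\otimes I+O(\epsilon)$, such that*
$$r_{t+1}=(I-M_t)r_t+O(\epsilon|r_t|^2),\qquad M_{t+1}=M_t-F(r_t)+O(\epsilon|r_t|^2).\tag{S2}$$
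*Here $F$ is a fixed quadratic map of norm $O(1)$. For unit vectors $c,c_1,c_2$,*
$$(ec_1^T)\cdot F(ec^T)(ec_2^T)=\tfrac b2\big[(1-\rho)\,c_1\cdot c_2+(1+\rho)(c\cdot c_1)(c\cdot c_2)\big]+O(\epsilon).\tag{S3}$$

*Proof.* We use the first levels of the kernel hierarchy of Dyer and Gur-Ari (2020) and Huang and Yau (2020), with exact remainders. Define $p\cdot J_t[g]q=\langle D_g\Xi_{pq}\rangle_t$. With $r=r_t$, Taylor's formula gives
$$r_{t+1}=r-\eta\Theta_tr+Q_t[r,r],\quad \Theta_{t+1}=\Theta_t-\eta J_t[r]+U_t[r,r],\quad J_{t+1}[g]=J_t[g]+V_t[g,r].$$
The remainders are
$$p\cdot Q_t[g,h]=\eta^2\int_0^1(1-\xi)\big\langle\nabla^2\psi_p(\theta_t^\xi)[X_g(\theta_t),X_h(\theta_t)]\big\rangle\,d\xi,$$
$$p\cdot V_t[g,h]q=-\eta\int_0^1\big\langle\nabla(D_g\Xi_{pq})(\theta_t^\xi)\cdot X_h(\theta_t)\big\rangle\,d\xi,$$
and $U_t$ is defined like $Q_t$, with $\Xi_{pq}$ in place of $\psi_p$. The norm of a tensor means its supremum over unit arguments.

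Set $M_t=\eta(\Theta_t-J_t[z_t])$. Substitution gives the exact identities
$$\begin{aligned}\Theta_{t+1}\Delta_t&=Q_t[r,r]+(\eta J_t[r]-U_t[r,r])(z_t-\eta r),\\ r_{t+1}-(I-M_t)r&=Q_t[r,r]-\eta J_t[z_t]r,\\ M_{t+1}-M_t&=\eta\big(U_t[r,r]-J_t[\Delta_t]-V_t[z_t-\eta r+\Delta_t,\,r]\big).\end{aligned}\tag{S4}$$

Call a time $t$ good if $\langle|v_t-v_0|^8\rangle\le1$ and $\Theta_t\succeq\lambda_{\min}(K)/2$. Time 0 is good. Suppose all times up to $t$ are good. Then the tensors above and $\Theta_{t+1}^{-1}$ are bounded, so (S1) holds up to $t$.

By (1) and (S1), for each neuron and each $i\le t$,
$$\big(v_{i+1}-\kappa z_{i+1}^T\phi(u_{i+1})\big)-\big(v_i-\kappa z_i^T\phi(u_i)\big)=O\big(|r_i|^2+|r_i||r_iv_i|\big).\tag{S5}$$
Summing gives $\langle|v_{t+1}-v_0|^8\rangle^{1/8}=O(\epsilon)$.

Next let $\Psi$ be an observable of degree at most 4. Both $\langle\Psi\rangle_i$ and $\langle D_{z_i}\Psi\rangle_i$ have increments $-\eta\langle D_{r_i}\Psi\rangle_i+O(|r_i|^2)$. Summing the increments of their difference gives
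$$\langle\Psi\rangle_{t+1}=\mathbb E\Psi(\theta_0)+O(\epsilon).$$
In particular $t+1$ is good, and the induction continues.

Odd observables have Gaussian mean zero, so $J_t$ and $Q_t$ are $O(\epsilon)$. Now (S4) gives (S2), with
$$p\cdot F(r)q=-\tfrac{\eta^3}2\,\mathbb E\,\nabla^2\Xi_{pq}[X_r,X_r]-\eta^2\,\mathbb E\,D_rD_z\Xi_{pq},\qquad z=(K^{-1}-\eta)r .$$

It remains to evaluate $F$. Write $\Gamma(\Psi,\Psi')=\nabla_u\Psi\cdot\nabla_u\Psi'+\kappa\nabla_v\Psi\cdot\nabla_v\Psi'$. The product rule gives
$$D_rD_r\Psi=\nabla^2\Psi[X_r,X_r]+\tfrac12\Gamma(\Xi_{rr},\Psi).$$
For $r=ec^T$ we have $z=-\frac\eta2r+O(\epsilon)$. Hence $p\cdot F(r)q=\frac{\eta^3}4\mathbb E\,\Gamma(\Xi_{rr},\Xi_{pq})+O(\epsilon)$.

For $p=ec_1^T$ and $q=ec_2^T$,
$$\Xi_{pq}=(c_1\cdot v)(c_2\cdot v)|\nabla H|^2+\kappa(c_1\cdot c_2)H^2 .$$
Using $\mathbb E[(c\cdot v)^2(c_1\cdot v)(c_2\cdot v)]=c_1\cdot c_2+2(c\cdot c_1)(c\cdot c_2)$, we find
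$$\tfrac14\mathbb E\,\Gamma(\Xi_{rr},\Xi_{pq})=B\,c_1\cdot c_2+A\,(c\cdot c_1)(c\cdot c_2).\tag{S6}$$
Since $\eta=2/\lambda_0+O(\epsilon)$, this proves (S3). ∎

We record some standard perturbation facts. Let $M_*=\eta K\otimes I+O(\epsilon)$ be symmetric. Its top $k$ eigenvalues are $2+O(\epsilon)$, and we call them *near*. The others, called *far*, lie in $[c_0,2-c_0]$ for a constant $c_0>0$. The near projector $P$ is within $O(\epsilon)$ of the projector onto $e\otimes\mathbb R^k$. So for any unit $E$ in its range,
$$PF(E)P=\tfrac b2\big[(1-\rho)P+(1+\rho)EE^T\big]+O(\epsilon).\tag{S7}$$
If $M=M_*+O(\delta)$ is symmetric and $\delta=O(\epsilon)$, the near eigenvalues of $M$ are those of $PMP$ up to $O(\delta^2)$. This follows by taking a Schur complement.

**Lemma 5.** *The conclusions of Lemma 4 hold at all times. If $M_s\preceq2+\delta$ and $|r_s|\le\delta$ for some $0<\delta\le2\epsilon$, then*
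$$|r_t|+\sum_{s\le i<t}|r_i|^2\le C_1\delta\qquad\text{for all }t\ge s,$$
*where $C_1$ depends only on $b$ and $\rho$.*

*Proof.* Put $\tau_t=\sum_{s\le i<t}|r_i|^2$ and $b'=b(1-\rho)/2$. Suppose the bound and (S2) hold up to time $t$. Then $M_i=M_s+O(\delta)$.

Let $P$ be the near projector of $M_s$, and put $r^{\rm far}=(I-P)r$. We have
$$|r^{\rm far}_{i+1}|\le(1-c_0)|r^{\rm far}_i|+C\delta|r_i|.$$
Thus $\sum|r_i^{\rm far}|^2=O(\delta^2)$, and $\sum|r_i||r_i^{\rm far}|=O(\delta^{3/2})$ by Cauchy–Schwarz.

By (S7),
$$PF(r)P\succeq\big(b'|r|^2-C\epsilon|r|^2-C|r||r^{\rm far}|\big)P.$$
Hence $\|I-M_i\|\le1+\delta-b'\tau_i+O(\sqrt\epsilon\,\delta)$, and so
$$|r_{i+1}|^2-|r_i|^2\le(3\delta-2b'\tau_i)|r_i|^2 .$$
Summing, and using $\sum|r_i|^4=O(\delta^3)$, gives
$$|r_{t+1}|^2\le2\delta^2+3\delta\tau_{t+1}-b'\tau_{t+1}^2 .$$
This implies the bound at $t+1$, with $C_1$ depending only on $b'$.

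For $s=0$ and $\delta=2\epsilon$, the same induction maintains the hypothesis of Lemma 4 with $C_0=2C_1$. So (S2) holds at all times. ∎

In particular $\sum_t|r_t|^2<\infty$. The loss therefore tends to zero, and $M_t$ and $\eta\Theta_t$ converge to a common limit.

### A.3 The unused classes stay symmetric

Let $S\subset\mathbb R^k$ be a subspace with projector $P_S$. Let $\mathrm O(S)$ be the group of orthogonal maps fixing $S^\perp$ pointwise. It acts on matrices by right multiplication, and hence on tensors. For a tensor $Z$ put
$$[Z]=\sup_{R\in\mathrm O(S)}\|Z^R-Z\|.$$
Also put $w_t=r_tP_S$ and $\zeta_t=\sum_{i\le t}|w_i|$.

**Lemma 6.** *If $(r_0,\dots,r_t)$ is tame, then for every $S$,*
$$\begin{aligned}[M_{t+1}]&\le[M_t]+C|r_t||w_t|+C|r_t|^2(\nu+\zeta_t),\\ |w_{t+1}-(I-M_t)w_t|&\le C[M_t]|r_t|+C|r_t||w_t|+C|r_t|^2(\nu+\zeta_t).\end{aligned}$$

*Proof.* It suffices to show
$$[\Theta_t],\ [\Theta_{t+1}],\ [J_t],\ [Q_t],\ [U_t],\ [V_t]\le C(\nu+\zeta_t).\tag{S8}$$
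Indeed, the right sides of (S4) are compositions of these bounded tensors and the inverse kernels, applied to at least two copies of $r_t$. Since $[r_t]\le2|w_t|$, the product rule gives the first inequality. For the second, use also $w=(r-rR)/2$ with $R=I-2P_S$.

By Lemma 3, we may replace the neuron averages in these tensors by Gaussian expectations, at cost $O(\nu)$. For $\mu\in[0,1]$, drive a Gaussian neuron by $g_i=r_i(I-\mu P_S)$. At $\mu=1$ both the sequence and the initial law are invariant under $\mathrm O(S)$, so the tensors are invariant. It remains to bound their $\mu$-derivatives by $C\zeta_t$.

Multiply $z_i$ and $\Delta_i$ by $I-\mu P_S$ as well, keeping their names. Then $z_{i+1}=z_i-\eta g_i+\Delta_i$, with $g_i,z_i,z_{i+1}=O(|r_i|)$ and $\Delta_i=O(|r_i|^2)$. So (S5) holds for this neuron, with $|g_iv_i|$ on the right. Summing it, and absorbing a term by $\sum|r_i|^2=O(\epsilon)$, gives
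$$\max_i|v_i-v_0|\le C\epsilon+C\sum_i|r_i||g_iv_0|.\tag{S9}$$
In particular, each fixed moment of $c\cdot v_i$ is bounded for $|c|\le1$.

Define
$$h_i^2=|r_i|^2+|g_iv_i|^2+|z_iv_i|^2+|z_{i+1}v_i|^2+|\Delta_iv_i| .$$
By (S9) and Cauchy–Schwarz,
$$\sum_i h_i^2\le C\epsilon+v_0^T\Lambda v_0,$$
where $\Lambda\succeq0$ is independent of $\theta_0$ and has trace $O(\epsilon)$. Hence, for any fixed $C$ and small $\epsilon$,
$$\mathbb E\exp\Big(C\sum_i h_i^2\Big)\le2.\tag{S10}$$

Let $Z_i$ be the Jacobian matrix $DX_{z_i}(\theta_i)$. The matrices $Z_i$, $Z_{i+1}$ and $DX_{g_i}(\theta_i)$ have norm $O(h_i)$, and
$$Z_{i+1}=Z_i-\eta DX_{g_i}(\theta_i)+O(h_i^2).$$
It follows that
$$\big\|\exp(-Z_{i+1})\,\big(I-\eta DX_{g_i}(\theta_i)\big)\exp(Z_i)\big\|\le\exp(Ch_i^2).$$
For $h_i\le1$ this holds because the first-order terms cancel. For $h_i>1$ it holds because each factor has norm at most $\exp(Ch_i)$.

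Multiply these inequalities over consecutive steps. The Jacobian of the neuron's motion between any two times then has norm at most $C\exp(C\sum h_i^2)$. By (S10), its fourth moment is bounded.

The derivative $\partial_\mu\theta_t$ is a sum over $i$ of such Jacobians applied to $\eta X_{w_i}(\theta_i)$, whose $L^4$ norm is $O(|w_i|)$. So $\|\partial_\mu\theta_t\|_{L^2}\le C\zeta_t$. The same holds for $\theta_t^\xi$, whose last partial step has Jacobian norm at most $1+Ch_t$. The chain rule and Hölder's inequality now give (S8). ∎

### A.4 Unstable minima are avoided

The following argument is standard; see Ahn et al. (2022).

**Lemma 7.** *For large $n$, almost surely the weights do not converge to a zero-loss point at which $\eta\Theta$ has an eigenvalue above 2.*

*Proof.* The gradient descent map is analytic. We first show that its Jacobian determinant is not identically zero. If all readouts vanish, then $r=O(\nu)$. Up to $O(\nu)$, the eigenvalues of the Jacobian are then 1 and those of $I-\eta\kappa\langle\phi\phi^T\rangle$.

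If $\eta\kappa|\phi(u)|^2\ne1$ for some $u$, place all hidden weights at $u$. Otherwise $\phi$ is nonconstant with constant norm, so it takes two non-parallel values. Splitting the neurons as evenly as possible between them gives $\eta\kappa\langle\phi\phi^T\rangle$ rank two and trace one. In both cases the determinant is nonzero for large $n$. Hence preimages of null sets are null.

At a point as in the statement, the Jacobian has an eigenvalue of modulus above one. Split parameter space into the expanding and non-expanding spectral subspaces, with adapted norms. Consider two orbits that stay in a small ball around the point. The expanding component of their difference cannot exceed the other component, since this property would persist and force geometric growth.

The points whose orbits stay in the ball thus lie on a Lipschitz graph of positive codimension, which is null. Countably many such balls cover all the points in question. Taking preimages completes the proof. ∎

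### A.5 One stage of the cascade

An operator commuting with $\mathrm O(S)$ preserves $\mathbb R^m\otimes S$ and $\mathbb R^m\otimes S^\perp$. On the former it has the form $K'\otimes I_S$.

A *stage* starts from a time $s$, a subspace $S\ne0$, a symmetric $M_*$ commuting with $\mathrm O(S)$, and numbers $\delta\in[n^{-1/20},\epsilon]$ and $\vartheta\le n^{-1/8}$. We require:

- **(H1)** $|r_s|\le\epsilon^2\delta$.
- **(H2)** $\nu+\sum_{i\le s}|r_iP_S|\le\vartheta$, $\ |r_sP_S|\le\vartheta\delta$, and $\|M_s-M_*\|\le\vartheta\delta$.
- **(H3)** The top eigenvalue of $M_*$ on $\mathbb R^m\otimes S$ is $2+\delta$. On $\mathbb R^m\otimes S^\perp$ its eigenvalues are at most $2-\delta$.

We also assume that $[0,s]$ consists of at most $\log n$ earlier stages. By Lemma 5, for all $t\ge s$,
$$|r_t|+\sum_{i\ge s}|r_i|^2+\|M_t-M_*\|=O(\delta).\tag{S11}$$

**Step 1: a class direction is selected.** Let $e_*$ be the top eigenvector of $K'$. Let $P_+$ project onto $e_*\otimes S$, and put $P_-=I-P_+$. On the range of $P_+$, the operator $I-M_*$ equals $-(1+\delta)$. On the range of $P_-$, it has norm at most $1-\delta$.

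Let $T$ be the first time after $s$ with $|r_T|\ge\epsilon\delta$. For $t<T$, as long as $\sum_{s\le i<t}|r_i|^2\le\epsilon\delta$, we have
$$M_t=M_*+O(\epsilon\delta),\qquad r_{t+1}=(I-M_*)r_t+O(\epsilon\delta|r_t|).\tag{S12}$$
While $|P_+r_t|<|P_-r_t|$, the latter shrinks by a factor at most $1-\delta/2$ per step. Once $|P_+r_t|\ge|P_-r_t|$, this inequality persists, and $|P_+r_t|$ grows by a factor at least $1+\delta/2$. The sum of squares is therefore $O(\epsilon^2\delta)$, so (S12) holds until $T$.

If $T$ were infinite, $r_t$ would decay geometrically. The weights would then converge to a point excluded by Lemma 7. So $T$ is finite, and for $s\le t\le T$,
$$|r_t|\le C\epsilon\delta\big[\exp(-\delta(t-s)/3)+\exp(-\delta(T-t)/3)\big].\tag{S13}$$
Thus $\sum_{s\le t\le T}|r_t|=O(\epsilon)$. By (H1) and (S12), $|P_-r_T|=O(\epsilon^2\delta)$.

Define a unit vector $c\in S$ by $E:=P_+r_T/|P_+r_T|=e_*c^T$. Put
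$$S'=S\cap c^\perp,\qquad s'=T+\lceil20\log(1/\epsilon)/\delta\rceil .$$
The stage ends at $s'$.

By (S11) and (S13), each stage contributes $O(\log(1/\epsilon))$ to $\sum|r_t|$. Outside at most $3n^{1/5}$ of its steps, it contributes $O(\exp(-n^{3/20}/3))$. Hence $(r_0,\dots,r_t)$ is tame for all $t\le s'$.

**Step 2: the other classes stay quiet.** Apply Lemma 6 to a subspace $S^\circ\subset S$. Put $w_t=r_tP_{S^\circ}$ and $\chi_t=\vartheta+\sum_{s\le i\le t}|w_i|$. By (H2) and (S11), for $s\le t\le s'$,
$$[M_t]\le C\delta\chi_t,$$
$$w_{t+1}=(I-M_*)w_t+O\big((\|M_t-M_*\|+|r_t|)|w_t|+\delta\chi_t|r_t|\big).\tag{S14}$$
In particular, $\Omega_t=|w_t|/\delta+\chi_t$ satisfies
$$\Omega_{t+1}\le(1+C\delta)\Omega_t.\tag{S15}$$

First take $S^\circ=S$. Then $\Omega_s\le3n^{-1/8}$ and $\Omega_T\ge\epsilon/2$, so
$$T-s\ge\log n/(C\delta).\tag{S16}$$

Now take $S^\circ=S'$, so that $P_+w_T=0$. By (S12) and (S13), the errors in (S14) sum to $O(\epsilon\delta\chi_T)$ over $s\le t<T$. Solve for $P_-w$ forward from $s$, and for $P_+w$ backward from $T$. Both recursions contract at rate $\delta$, so
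$$\sum_{s\le t\le T}|w_t|\le\vartheta+C\epsilon\chi_T,\qquad |w_T|\le\delta(\vartheta+C\epsilon\chi_T).$$
Therefore $\Omega_T\le5\vartheta$. By (S15), on $[T,s']$,
$$\chi_t+|w_t|/\delta+[M_t]/\delta\le\epsilon^{-C}\vartheta.\tag{S17}$$

**Step 3: the catapult.** For $T\le t\le s'$, write
$$r_t=a_tE+r_t^{\rm near}+r_t^{\rm far}+w_t .$$
Here $r^{\rm near}$ lies in the near eigenspace of $M_*$ within $\mathbb R^m\otimes S^\perp$. The term $r^{\rm far}$ lies in the far eigenspace within $\mathbb R^m\otimes S'^\perp$. Put
$$q_t=b\sum_{T\le i<t}|r_i|^2,\qquad Y_t=\epsilon\delta+\sum_{T\le i<t}|r_i|\,|r_i-a_iE| .$$
Then (S2) gives
$$M_t=M_*-(q_t/b)F(E)+O(Y_t).\tag{S18}$$

We prove by induction that
$$q_t\le(5-\rho)\delta/2,\qquad|r_t-a_tE|\le\sqrt\epsilon\,|a_t|.\tag{S19}$$
At time $T$ we have $q_T=0$ and $|r_T-a_TE|=O(\epsilon|a_T|)$. Suppose (S19) holds up to $t$.

Then $Y_i=O(\sqrt\epsilon\,\delta)$ and $|a_{i+1}|\ge(1-2\delta)|a_i|$ for $i\le t$. So $|a_i|\ge\epsilon^{50}\delta$ up to $t+1$, and (S17) gives $|w_i|\le\epsilon|a_i|$. Also
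$$|r^{\rm far}_{i+1}|\le(1-c_0)|r^{\rm far}_i|+C\delta|a_i|,$$
which gives $|r_i^{\rm far}|\le C\epsilon|a_i|$ up to $t+1$.

Now (S7) and (S18) yield
$$a_{i+1}=-\big(1+\delta-q_i+O(Y_i)\big)a_i,\tag{S20}$$
$$|r^{\rm near}_{i+1}|\le\big(1-\delta-\tfrac{1-\rho}2q_i\big)|r^{\rm near}_i|+CY_i|a_i| .$$
The two leading multipliers differ in size by $2\delta-\frac{1+\rho}2q_i\ge\frac{1-\rho}2\delta$. So the ratio $\pi_i=|r_i^{\rm near}|/|a_i|$ obeys
$$\pi_{i+1}\le\big(1-\tfrac{1-\rho}4\delta\big)\pi_i+CY_i.$$
Since $Y$ is non-decreasing, $\pi_i\le CY_i/\delta$. It follows that $Y_{i+1}\le Y_i(1+C|r_i|^2/\delta)$. By (S11), up to time $t+1$,
$$Y_i=O(\epsilon\delta),\qquad |r_i-a_iE|=O(\epsilon|a_i|).$$

Square (S20) and sum, using $ba_i^2=(q_{i+1}-q_i)(1+O(\epsilon^2))$. Up to time $t+1$, this gives
$$b|r_i|^2=q_i(2\delta-q_i)+O(\epsilon\delta^2).\tag{S21}$$
Hence $q_{t+1}\le2\delta+O(\epsilon\delta)$, which closes the induction.

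The catapult finishes before $s'$:

- While $q_t\le\delta/2$, $|a_t|$ grows by a factor at least $\exp(\delta/3)$ per step. This lasts at most $4\log(1/\epsilon)/\delta$ steps.
- By (S21), $q_t$ then passes $3\delta/2$ within $O(1/\delta)$ steps.
- From then on, $|a_t|$ shrinks by a factor at most $\exp(-\delta/3)$ per step.

Together with (S21), this shows
$$|r_{s'}|\le\epsilon^3\delta,\qquad q_{s'}=2\delta+O(\epsilon\delta).\tag{S22}$$

To obtain the profile, put $\bar q_t=q_t/\delta-1$. Then
$$\bar q_{t+1}-\bar q_t=\delta\big(1-\bar q_t^2+O(\epsilon)\big).$$
Let $\hat t$ be the first time with $\bar q_t\ge0$. The difference $\bar q_t-\tanh(\delta(t-\hat t))$ is $O(\delta)$ at $\hat t$. Each later step multiplies it by a factor in $[0,1-\delta\tanh(\delta(t-\hat t))]$ and adds $O(\epsilon\delta)$. It therefore stays $O(\epsilon)$. The same argument applies backward in time. By (S21),
$$b|r_t|^2=\delta^2\big[\operatorname{sech}^2(\delta(t-\hat t))+O(\epsilon)\big]\tag{S23}$$
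on $[T,s']$. This extends to $[s,T]$, where both $|r_t|^2/\delta^2$ and the $\operatorname{sech}^2$ term are $O(\epsilon)$.

**Step 4: the new spectrum.** Let $M_*'$ be the average of the conjugates of $M_{s'}$ over $\mathrm O(S')$. Then $\|M_{s'}-M_*'\|\le[M_{s'}]$. By (S17), (S18) and (S22),
$$M_*'=M_*-(2\delta/b)F(E)+O(\epsilon\delta).$$
Both $M_*$ and $M'_*$ preserve $\mathbb R^m\otimes S'$ and its complement. Apply (S7) and Weyl's inequality to each block. Up to $O(\epsilon\delta)$, the near eigenvalues change as follows.

| Class directions | Before | After |
|---|---|---|
| Unused, in $S'$ | $2+\delta$ | $2+\rho\delta$ |
| Selected, $c$ | $2+\delta$ | $2-\delta$ |
| Used earlier, in $S^\perp$ | $\lambda\le 2-\delta$ | $\lambda-(1-\rho)\delta$ |

Suppose $\rho>0$ and $S'\ne0$. Define $2+\delta'$ as the top eigenvalue of $M'_*$ on $\mathbb R^m\otimes S'$, so that $\delta'=(\rho+O(\epsilon))\delta$. By (S17), (S22) and the table, (H1)–(H3) hold for $(s',S',M_*',\delta')$, with $\vartheta'=\epsilon^{-C_2}\vartheta$. The constant $C_2\ge2$ is the same at every stage.

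### A.6 Proof of Theorem 1

Convergence was proved after Lemma 5. Start the first stage with
$$s=0,\qquad S=\mathbb R^k,\qquad M_*=\eta K\otimes I,\qquad \delta=\epsilon,\qquad \vartheta=\epsilon^{-C_2}\nu.$$
Choose $\gamma\in(0,1)$ so small that, for large $n$ and all $j\le\gamma\log n$,
$$\epsilon(|\rho|/2)^j\ge n^{-1/20},\qquad\epsilon^{-C_2(j+1)}\nu\le n^{-1/8}.$$
We can then run $N$ stages. Let $s_j,t_j,\epsilon_j$ be the values of $s,\hat t,\delta$ in stage $j$, and let $s_N$ be the end of the last stage. Since $L=n|r|^2/2$, (3) follows from (S16) and (S23).

In cases (a) and (b), put $\delta=\epsilon_{N-1}$. The last stage ends with $M_{s_N}\preceq2-|\rho|\delta/2$ and $|r_{s_N}|\le\epsilon^3\delta$. As long as $\sum_{s_N\le i<t}|r_i|^2\le\epsilon\delta$, (S2) gives
$$|r_{t+1}|\le(1-|\rho|\delta/4)|r_t|.$$
That sum is then $O(\epsilon^6\delta)$, so the contraction continues forever. The loss is thus non-increasing, and $M_\infty=M_{s_N}+O(\epsilon\delta)$.

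Case (a) now follows from the table. In case (b), the table shows that the eigenvalue stabilized in stage $j$ ends at
$$2-\epsilon_j-(1-\rho)\sum_{j<l<k}\epsilon_l+O(\epsilon\epsilon_j)=2-\big(1+\rho-\rho^{k-j}+O(\epsilon)\big)\epsilon_j .$$
The error is uniform in $k$ because the $\epsilon_l$ decay geometrically. Setting $j=k-i$ gives the claim.

In case (c), (H1)–(H3) still hold at time $s_N$, with $\dim S=k-N$ and some $\delta=\epsilon_N$. By (S11), the top $k-N$ eigenvalues of $M_\infty$ are $2+O(\epsilon_N)$. Finally,
$$n^{-1/20}\le\epsilon_N\le\epsilon_{N-1}\le\big(\tfrac{1+\rho}2\big)^{N-1}\le n^{-2\gamma'}$$
for a suitable $\gamma'>0$. Together with (3), this proves all the assertions of (c). ∎
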